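# Polynomial-Time Wasserstein Attacks and Nearly Matching Certificates for Deep Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates bound the Wasserstein distributionally robust risk of a network from above, and attacks bound it from below. Efficient attacks on arbitrary trained networks have lacked guarantees. We prove one for Euclidean cost, bounded losses, and data drawn from a finite mixture of $\lambda$-Lipschitz images of a Gaussian, assuming the attacker knows the generating maps and latent coordinates. Consider any model from a class of pseudo-dimension $V$, fitted in any way to $N$ samples. A polynomial-time black-box attack raises its training loss to its population risk, up to an error independent of $V$, within Wasserstein radius $\tilde O(\lambda\sqrt{V/N})$. The attack rests on an algorithmic Gaussian concentration inequality that has the sharp exponent, allows exponentially small exceptional sets, and holds uniformly over VC classes. For ReLU networks with $P$ parameters and depth $H$, on $N(0,I_n/n)$ inputs with random labels, the radius is $\tilde O(\sqrt{PH/(Nn)})$. We construct networks whose Lipschitz certificate matches this radius up to polylogarithmic factors, for depths from logarithmic to $\sqrt N$ and for $N\,\mathrm{polylog}\le PH\le Nn$.

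## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) evaluates a model by its worst expected loss in a Wasserstein ball around the empirical distribution (Mohajerin Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023). For deep networks, Le et al. (2025) bracket this quantity between a Lipschitz certificate and a distributional attack, with the aim of closing the gap between the two. Their attack is a local search, so its failure proves nothing about the network. Laws of robustness show that a small network fitting noisy data must be fragile (Bubeck & Sellke, 2021), but they do not produce an attack. This matters because, on some tasks, adversarial examples exist and are computationally hard to find (Garg et al., 2020). Algorithmic concentration of measure does produce attacks, in time polynomial in $1/\delta$, where $\delta$ is the measure of the inputs on which they may fail (Etesami et al., 2020). However, a model that stores $s$ bits per sample can confine its training points to a set of measure about $2^{-s}$. That guarantee therefore costs exponential time on the points where the WDRO ball is centered. We remove this obstacle for Gaussian-generated data and Euclidean cost. Our contributions are as follows.

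1. We give a polynomial-time black-box attack that turns the generalization gap of a model into a Wasserstein perturbation of size $\tilde O(\lambda\sqrt{V/N})$ (Theorem 3.1). It needs a bounded loss and access to the data generator and latent coordinates. It needs no continuity, no bound on the weights, and no assumption on training. For $N(0,I_n/n)$ inputs the radius is small throughout the overparameterized range $N\ll V\ll Nn/\mathrm{polylog}$, where uniform convergence is vacuous. Theorem 3.2 is a point-wise version.

2. We prove an algorithmic Gaussian concentration inequality in which the growth function of a class replaces its cardinality (Theorem 4.1). For a single set of measure $\alpha$, it finds a point of the set within distance $\sqrt{2\log(1/\delta)}+O(\sqrt{\log(2/\alpha)})$ of all but a $\delta$ fraction of inputs. The running time is polynomial in the dimension, $1/\alpha$ and $\log(1/\delta)$, and the leading term is optimal (Corollary 4.2).

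3. We show that depth can replace parameters in certified robustness (Theorem 3.3). On Gaussian inputs with random labels, in the range of sizes and depths stated there, the best certifiable radius and the best radius that withstands our attack are both $\sqrt{PH/(Nn)}$ up to polylogarithmic factors (Corollary 3.4). In this range, hiding adversarial examples computationally improves the best achievable radius by at most such a factor.

## 2 Preliminaries

**Notations** The norm $\|\cdot\|$ on vectors is Euclidean, $\gamma_d=N(0,I_d)$, and $[t]_+=\max\{t,0\}$. Inputs lie in $\mathbb R^n$, and there are $K\ge2$ labels. The sample $Z^{(i)}=(X^{(i)},Y^{(i)})$, $i\le N$, is drawn independently from $\mathbb P$ and has empirical distribution $\mathbb P_N$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Wasserstein Distributionally Robust Optimization (WDRO)** Moving $(x,y)$ to $(x',y')$ costs $\|x-x'\|$ if $y=y'$ and $\infty$ otherwise. Let $\mathcal W_p$ be the resulting Wasserstein distance, and let
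$$\Omega_p(\epsilon)=\{\mathbb Q:\mathcal W_p(\mathbb Q,\mathbb P_N)\le\epsilon\}.$$
Then $\Omega_\infty(\epsilon)\subseteq\Omega_2(\epsilon)\subseteq\Omega_1(\epsilon)$. Our distributional attack lies in $\Omega_2$, while our certificates cover the larger ball $\Omega_1$.

**Lipschitz Certificate** If the loss is $L$-Lipschitz in $x$, then
$$\sup_{\mathbb Q\in\Omega_1(\epsilon)}\mathbb E_{\mathbb Q}[\ell(Z;\theta)]\le\mathbb E_{\mathbb P_N}[\ell(Z;\theta)]+L\epsilon.\tag{1}$$

**Model Classes** Models are indexed by $\theta$ in a Borel subset of a Euclidean space. The loss $\ell(z;\theta)\in[0,1]$ is jointly Borel. We write $V\ge1$ for an upper bound on its pseudo-dimension, that is, on the VC dimension of the sets $\{(z,t):\ell(z;\theta)\ge t\}$. The zero-one loss $\ell_{01}$ counts ties as errors.

A *ReLU architecture* is a fixed acyclic graph with $H$ hidden layers and $K$ affine outputs. Layers may be sparse, and edges may skip layers. Its $P$ parameters, one per edge and one bias per unit, are arbitrary real numbers. For $\ell_{01}$ one can take $V\le CPH\log(PK)$ (Lemma B.1).

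**Data Model** There are $S$ components. Component $c$ has a label $y_c$ and a $\lambda$-Lipschitz map $\Phi_c:\mathbb R^m\to\mathbb R^n$. A sample is
$$Z^{(i)}=\big(\Phi_{c_i}(U^{(i)}),\,y_{c_i}\big),\qquad U^{(i)}\sim\gamma_m\ \text{ independent of the random component }c_i.\tag{2}$$
We write $R_c(\theta)$ for the expected loss on component $c$.

This model covers Gaussian mixtures with label noise, Lipschitz generative models, and strongly log-concave classes (Caffarelli, 2000). The *random-label model* has $X\sim N(0,I_n/n)$ and an independent uniform label in $\{\pm1\}$. There $S=2$, $m=n$ and $\lambda=n^{-1/2}$.

**Adversarial Attack** A *black-box attack* may evaluate $\ell(\cdot;\theta)$ and the maps $\Phi_c$, and it knows $c_i$ and $U^{(i)}$. In the random-label model this requires no side information, since $U^{(i)}=\sqrt n\,X^{(i)}$. For $\ell_{01}$, a query reveals only whether a point is misclassified. Running time counts queries, real arithmetic operations and Gaussian draws.

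## 3 Attacks and Certificates for Overparameterized Models

### 3.1 Attacks on Arbitrary Models

**Theorem 3.1** (Distributional attack). *Assume (2), let $\eta,\delta\in(0,1)$, and set*
$$\epsilon=C\lambda\sqrt{\frac VN\log\frac{2Nm}{\eta\delta}}.$$
*There is a black-box attack, running in time $\mathrm{poly}(N,m,n,1/\eta,\log(1/\delta))$, for which the following holds with probability at least $1-\delta$ over the sample. For every $\theta$, with probability at least $1-\delta$ over its own randomness, the attack returns $\mathbb P_{\rm adv}\in\Omega_2(\epsilon)$, supported on at most $N$ points, with*
$$\mathbb E_{\mathbb P_{\rm adv}}[\ell(Z;\theta)]\ \ge\ \mathbb E_{\mathbb P}[\ell(Z;\theta)]-\eta-\sqrt{\frac{S+\log(3/\delta)}N}.\tag{3}$$

*Proof.* We view the whole sample as one Gaussian vector in $\mathbb R^{Nm}$ and apply the algorithm of Section 4 to the average loss. The details are in Appendix B.2. ∎

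The attack does not need to know $V$. Capacity affects only the distance travelled, and the error in (3) is independent of it. Combining (3) with (1) also bounds the generalization gap by $L\epsilon$ plus the same error, so a law of robustness follows as a by-product.

The next theorem finds an adversarial example for each training point whose component has non-negligible population error.

**Theorem 3.2** (Point-wise attack). *Assume (2), take $\ell=\ell_{01}$, and let $\alpha,\delta\in(0,1)$. There is a black-box attack, running in time $\mathrm{poly}(N,m,n,1/\alpha,\log(1/\delta))$, for which the following holds with probability at least $1-\delta$ over the sample. For every $\theta$, with probability at least $1-\delta$, the attack finds a misclassified point $(X^{(i)}_{\rm adv},Y^{(i)})$ for every $i$ in $I=\{i:R_{c_i}(\theta)\ge\alpha\}$, and*
$$\frac1N\sum_{i\in I}\|X^{(i)}_{\rm adv}-X^{(i)}\|^2\le C\lambda^2\Big(1+\frac VN\Big)\log\frac{2Nm}{\alpha\delta}.$$

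*Proof.* We run the same algorithm repeatedly on each point. The $N$ attacks share one model, so its capacity is charged only once. See Appendix B.2. ∎

### 3.2 Nearly Matching Certificates for ReLU Networks

For ReLU networks, Theorem 3.1 depends on the product $PH$. We now show that a network can use this entire product for certified robustness. Put $b=\lceil6\log(2Nn/\delta)\rceil$ and assume, for a sufficiently large absolute constant $C_0$, that
$$C_0b\le H\le\sqrt N,\qquad C_0Nb^3\le PH\le Nn.\tag{4}$$

**Theorem 3.3** (Certificate). *Under (4), there is a ReLU architecture with at most $P$ parameters and depth at most $H$ with the following property. With probability at least $1-\delta$ over independent $X^{(i)}\sim N(0,I_n/n)$, every labeling $Y^{(i)}\in\{\pm1\}$ admits weights whose logit difference $f$ satisfies*
$$Y^{(i)}f(X^{(i)})\ge\tfrac12\quad(i\le N),\qquad \mathrm{Lip}(f)\le L:=Cb^2\sqrt{\frac{Nn}{PH}}.$$
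*Consequently, $\sup_{\mathbb Q\in\Omega_1(\epsilon)}\mathbb E_{\mathbb Q}[\ell_{01}]\le2L\epsilon$ for every $\epsilon>0$.*

*Proof.* We split the coordinates into short blocks and memorize all labels from each block by bit extraction. A gate suppresses each block's output where bit extraction is unstable. Averaging over blocks then reduces the Lipschitz constant. See Appendix B.3. ∎

**Corollary 3.4** (Optimal radius). *Consider the random-label model under (4), and let $\epsilon^\star=\sqrt{PH/(Nn)}$. Each statement below holds with probability at least $1-\delta$ over the sample.*

1. *Fix any architecture with at most $P$ parameters and depth at most $H$. For every choice of weights, the attack of Theorem 3.1 finds, with probability at least $1-\delta$, a distribution in $\Omega_2(Cb\,\epsilon^\star)$ with classification error at least $0.49$.*
2. *The architecture of Theorem 3.3 has weights for which (1) certifies classification error at most $0.01$ on $\Omega_1(\epsilon^\star/(Cb^2))$.*

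*Proof.* Every classifier has population error at least $1/2$. Apply Theorem 3.1 with $\eta=0.005$ and $V\le CPHb$. Since $N\ge C_0^2b^2$, the last term of (3) is at most $0.005$. The second statement follows from Theorem 3.3. ∎

## 4 Projected Bridge Attack

A local attack starts at the training point $u$, where the model may be perfectly flat. Ours starts from the population, where the expected loss already has the value we want. It maintains a Gaussian cloud $N(w_j,\sigma_j^2I)$, initially $\gamma_d$, and shrinks the cloud toward $u$ along a Brownian bridge. At each step it deletes the component of the drift that would change the expected loss to first order.

---

**Algorithm 1** Projected Bridge Attack

---

1. **Inputs:** oracle $F:\mathbb R^d\to[0,1]$, anchor $u\in\mathbb R^d$, accuracy $\eta\in(0,1)$, bound $A\ge d$.
2. **Initialize:** $w_0=0$ and
$$\tau=\frac{\eta}{2dA\log(ed)},\quad M=\Big\lceil\frac{4Ad^2\log^2(ed)}{\eta^2}\Big\rceil,\quad\sigma_j=(1-\tau)^{j/2},\quad T=\min\{j\ge0:\sigma_j^2\le1/d\}.$$
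3. **For** $j=0,\dots,T-1$:
   - Draw probes $g_{j,1},\dots,g_{j,M}$ and noise $z_j$ independently from $\gamma_d$.
   - Set $\hat v_j=\frac1M\sum_{l=1}^MF(w_j+\sigma_jg_{j,l})\,g_{j,l}$.
   - Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}(\hat v_j)$.
   - Set $w_{j+1}=w_j+\tau(I-\Pi_j)(u-w_j)+\sigma_j\sqrt{\tau(1-\tau)}\,z_j$.
4. **Return** $u'=w_T+\sigma_Tz_T$, with a fresh $z_T\sim\gamma_d$.

---

The algorithm makes $TM=\tilde O(d^3A^2/\eta^3)$ queries. We analyze $k$ independent runs whose oracles come from one model.

**Definition 4.1** (Growth number). Let $F_{1,\theta},\dots,F_{k,\theta}:\mathbb R^d\to[0,1]$ be jointly Borel in $\theta$ and the input. Their growth number $\mathcal N$ is the largest number of distinct arrays $(F_{i,\theta}(a_{il}))_{i\le k,\,l\le M}$ obtained by varying $\theta$, over all choices of points $a_{il}\in\mathbb R^d$.

**Theorem 4.1** (Algorithmic Gaussian concentration). *Fix $d$, $\eta$ and $A$.*

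*(a) For every Borel $F$ and every $u$ with $\|u\|^2+d\le A$,*
$$\Big|\mathbb E F(u')-\int F\,d\gamma_d\Big|\le\eta.$$

*(b) Let $U^{(1)},\dots,U^{(k)}\sim\gamma_d$ be independent. Run Algorithm 1 independently on each pair $(F_{i,\theta},U^{(i)})$, and let $D^2$ be the sum of the squared distances from the outputs to their anchors. Fix $\beta\in(0,1/4]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the anchors, the following holds for every $\theta$ and every $\delta'\in(0,1)$: with probability at least $1-\delta'$ over the runs,*
$$D^2\le2e^{6\beta}\Big(\log\frac{\mathcal N}{\delta}+k\log\frac7\beta+\frac1\beta\log\frac1{\delta'}\Big).\tag{5}$$

*Proof.* For (a), the expected loss of the cloud is nearly a martingale. For (b), we compare the algorithm with the unprojected bridge, whose remaining displacement is independent of its position. At a given position and for given probes, the model can choose among only $\mathcal N$ projections. A union bound over whole trajectories would cost $\mathcal N^T$. We instead bound the likelihood ratio in $L^q$ with a slowly decreasing exponent $q$, which pays for $\mathcal N$ only once. See Appendix B.1. ∎

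**Corollary 4.2** (A single set). *Let $E\subseteq\mathbb R^d$ be Borel with $\gamma_d(E)\ge\alpha>0$. There is an algorithm using $\mathrm{poly}(d,1/\alpha,\log(1/\delta))$ time and membership queries with the following guarantee. For every $u$ outside a set of Gaussian measure at most $\delta$, it returns with probability at least $0.9$ a point $u'\in E$ with*
$$\|u'-u\|\le\sqrt{2\log(1/\delta)}+C\sqrt{\log(2/\alpha)}.$$

The proof is in Appendix B.2. A halfspace shows that the leading term cannot be improved, even with unlimited computation.

## 5 Related Work

**Robustness Certificates** Inequality (1) is standard in WDRO (Mohajerin Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023). Le et al. (2025) evaluate it through activation masks and pair it with an attack that moves part of the mass over a longer distance. Gao (2023) shows that empirical WDRO bounds the population risk at radius of order $N^{-1/2}$, under transport inequalities and complexity conditions on regular losses. Theorem 3.1 allows discontinuous losses and constructs the distribution that witnesses the bound.

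**Laws of Robustness** Bubeck et al. (2021) conjectured a tradeoff between size and Lipschitz constant. Bubeck & Sellke (2021) proved it for polynomially bounded weights and isoperimetric data, which is a weaker assumption on the data than (2). Later extensions cover two-layer networks with arbitrary weights (Shmalo, 2026), log-concave inputs (Peter, 2026), and margins of finite classes of discontinuous classifiers (von Berg et al., 2026). Bourneuf et al. (2026) obtain a qualitative obstruction from VC dimension alone, for extensions of large-margin halfspaces. These results do not supply an efficient attack.

On the constructive side, Vardi et al. (2022) trade parameters for depth in non-robust memorization, and Kim et al. (2025) bound the size needed for robust memorization of separated data. Lemma B.2 is a version of the construction of Vardi et al., based on bit extraction as in Bartlett et al. (2019). The gating and averaging in Theorem 3.3 turn it into a certificate.

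**Adversarial Attacks** Gradient attacks provably succeed on networks with random weights (Bartlett et al., 2021). The closest algorithmic result for arbitrary classifiers is that of Etesami et al. (2020). It treats product measures in Hamming distance and Gaussians in $\ell_1$, in time $\mathrm{poly}(d,1/\alpha,1/\delta)$. Beigi et al. (2025) bound the expected Euclidean distance for Gaussians. In both works the target set is fixed before the input is drawn. In Theorem 4.1 it may be chosen afterwards, and the running time is polynomial in $\log(1/\delta)$.

Several ingredients of our method have precedents. Estimating a normal vector from decisions is the basis of HopSkipJump (Chen et al., 2020). Walks projected away from chosen directions appear in Lovett & Meka (2015). Independence of position and velocity is the idea behind the Maurey–Pisier inequality (Pisier, 1986), and Eldan (2018) controls stochastic processes through the complexity of a set of gradients. Tracking a norm with a varying exponent is familiar from hypercontractivity (Gross, 1975).

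## 6 Conclusions

On Gaussian-generated data with known latent coordinates, an efficient attack recovers the generalization gap of any model within radius $\tilde O(\lambda\sqrt{V/N})$. For ReLU networks in the random-label model and the range (4), Lipschitz certificates attain this radius up to polylogarithmic factors.

The agreement concerns the best network of a given size and depth. A particular network may have a loose certificate, or adversarial examples closer than those we find. The query bound is a polynomial of high degree, and we have not tested the attack experimentally. Other norms, unknown generators, and depths above $\sqrt N$ remain open.

## A Preliminaries on Gaussian Integrals and Model Classes

**Gaussian integrals.** For $G\sim\gamma_d$, $a\in\mathbb R^d$ and $0\le s<1$,
$$\mathbb E\,e^{s\|G-a\|^2/2}=(1-s)^{-d/2}\exp\Big(\frac{s\|a\|^2}{2(1-s)}\Big).\tag{6}$$
Taking $s=1/2$ and $a=0$, Markov's inequality gives
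$$\Pr(\|G\|^2>2d+4t)\le e^{-t}.\tag{7}$$

**Sauer's lemma.** A class of VC dimension at most $V$ has at most $(t+1)^V$ traces on $t$ points.

**Sign patterns** (Bartlett et al., 2019, Lemma 17). If $f_1,\dots,f_s$ are polynomials of degree at most $h$ in $P\le s$ variables, then $(\mathbf 1_{\{f_i>0\}})_{i\le s}$ takes at most $2(2esh/P)^P$ values.

**Measurable selection** (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). Let $\psi(u,\theta)\ge0$ be Borel. Then $\Psi(u)=\sup_\theta\psi(u,\theta)$ is universally measurable. For each $t>0$, there is a universally measurable $\theta(u)$ with $\psi(u,\theta(u))\ge\min\{\Psi(u),t\}-1/t$. Under a fixed probability measure, this selector agrees almost everywhere with a Borel one.

## B Proofs

### B.1 Proof of Theorem 4.1

We use $\sum_j\tau\sigma_j^2\le1$, $\tau\le1/2$ and $T\tau\le\log(ed)$ throughout.

**Proof of (a)** Define
$$\xi_j=(u-w_j)/\sigma_j,\qquad h_j(w)=\mathbb E F(w+\sigma_jG),\qquad G\sim\gamma_d.$$
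Then $h_0(w_0)=\int F\,d\gamma_d$ and $\mathbb Eh_T(w_T)=\mathbb EF(u')$.

The update can be written as
$$u-w_{j+1}=\big(I-\tau(I-\Pi_j)\big)(u-w_j)-\sigma_j\sqrt{\tau(1-\tau)}\,z_j.$$
The matrix is a contraction, and $z_j$ is independent of the first term. Hence $\mathbb E\|u-w_j\|^2\le\|u\|^2+d\le A$. For $j<T$ we have $\sigma_j^2>1/d$, so
$$\mathbb E\|\xi_j\|^2\le dA.\tag{8}$$

Condition on $w_j$ and the probes of step $j$. Put $\phi(a)=F(w_j+\sigma_ja)$ and $\zeta=(I-\Pi_j)\xi_j$. Since $\tau(1-\tau)+(1-\tau)=1-\tau^2$, the conditional expectation of $h_{j+1}(w_{j+1})$ equals
$$\mathbb E_G\,\phi\big(\tau\zeta+\sqrt{1-\tau^2}\,G\big).$$
The relative entropy of $N(0,(1-\tau^2)I_d)$ with respect to $\gamma_d$ is
$$\tfrac d2\big(-\tau^2-\log(1-\tau^2)\big)\le d\tau^4/2.$$
By Pinsker's inequality, replacing $\sqrt{1-\tau^2}$ by $1$ changes the expectation by at most $\tau^2\sqrt d/2$.

Let $r(t)=\mathbb E_G\phi(t\zeta+G)$ and $v=\mathbb E_G[\phi(G)G]$. Differentiating the Gaussian density gives
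$$r(0)=h_j(w_j),\qquad r'(0)=\langle v,\zeta\rangle,\qquad r''(t)=\mathbb E_G\big[\phi(t\zeta+G)(\langle G,\zeta\rangle^2-\|\zeta\|^2)\big].$$
Since $0\le\phi\le1$, we have $|r''|\le\|\zeta\|^2\le\|\xi_j\|^2$. Since $\zeta\perp\hat v_j$, we have $|r'(0)|\le\|v-\hat v_j\|\,\|\xi_j\|$.

Given $w_j$, the estimator $\hat v_j$ has mean $v$ and mean squared error at most $d/M$. Taylor's theorem and (8) now give
$$|\mathbb Eh_{j+1}(w_{j+1})-\mathbb Eh_j(w_j)|\le\tau d\sqrt{A/M}+\tau^2dA.$$
Summing over $j<T$ bounds the total change by $\log(ed)\big(d\sqrt{A/M}+\tau dA\big)\le\eta$.

**Proof of (b)** Stack the $k$ runs. Then $U,w_j,z_j$ lie in $\mathbb R^{kd}$, and $\Pi_j$ is a block-diagonal projection of rank at most $k$. Set $\xi_j=(U-w_j)/\sigma_j$ and $t_0=\beta e^{-6\beta}/2$. Let $\psi(U,\theta)$ be the expectation of $e^{t_0D^2}$ over the runs. We prove
$$\mathbb E_U\sup_\theta\psi(U,\theta)^{1/\beta}\le(7/\beta)^k\,\mathcal N.\tag{9}$$

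This implies (5). By Markov's inequality, with probability at least $1-\delta$ we have $\psi(U,\theta)\le((7/\beta)^k\mathcal N/\delta)^\beta$ for all $\theta$. A second application of Markov's inequality, over the runs, gives (5).

By measurable selection, it suffices to prove (9) with the supremum replaced by an arbitrary Borel choice $\theta=\theta(U)$.

*Step 1: the reference bridge.* Let $\mathsf R$ be the law under which $U$, the probes and the $z_j$ are independent standard Gaussians, and
$$w_{j+1}=w_j+\tau(U-w_j)+\sigma_j\sqrt{\tau(1-\tau)}\,z_j.$$
Under $\mathsf R$ we still define $\Pi_j$ from $\theta(U)$, $w_j$ and the probes, although it does not affect the walk. We have
$$w_{j+1}-w_j=\sigma_j\sqrt\tau\big(\sqrt\tau\,\xi_j+\sqrt{1-\tau}\,z_j\big),\qquad\xi_{j+1}=\sqrt{1-\tau}\,\xi_j-\sqrt\tau\,z_j.$$
The vector in parentheses and $\xi_{j+1}$ form an orthogonal transformation of $(\xi_j,z_j)$. By induction, $\xi_j\sim\gamma_{kd}$ is independent of $w_0,\dots,w_j$ and of all probes.

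Fix $w_j$ and the probes of step $j$. The projection $\Pi_j$ is determined by the oracle answers. It therefore belongs to a list of at most $\mathcal N$ projections, and this list does not depend on $\xi_j$. Summing (6) over the list gives
$$\mathbb E_{\mathsf R}\,e^{\mu\|\Pi_j\xi_j\|^2/2}\le\mathcal N(1-\mu)^{-k/2},\qquad0\le\mu<1.\tag{10}$$

*Step 2: change of measure.* Given $U$, the past and the current probes, a step of the algorithm is a reference step whose noise is shifted by
$$a_j=-\sqrt{\tau/(1-\tau)}\;\Pi_j\xi_j.$$
Take any bounded function $\rho_0=\rho_0(U)\ge0$, and define
$$\rho_{j+1}=\rho_j\exp\big(\langle a_j,z_j\rangle-\|a_j\|^2/2\big).$$
The exponential factor is the likelihood ratio of step $j$. The output minus the anchor equals $\sigma_T(z_T-\xi_T)$, so
$$\mathbb E\big[\rho_0\,\psi(U,\theta(U))\big]=\mathbb E_{\mathsf R}\big[\rho_T\,e^{t_0\sigma_T^2\|z_T-\xi_T\|^2}\big].\tag{11}$$

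*Step 3: a varying exponent.* Define
$$\beta_0=\beta,\qquad\beta_{j+1}=\frac{(1-\tau)\beta_j}{1+4\beta\tau\sigma_j^2},\qquad q_j=\frac1{1-\beta_j}.$$
Then
$$\beta e^{-4\beta}\sigma_j^2\le\beta_j\le\beta\sigma_j^2,\tag{12}$$
and
$$\Delta_j:=\frac1{q_{j+1}}-\frac1{q_j}=\beta_j-\beta_{j+1}=\frac{\beta_{j+1}\tau(1+4\beta\sigma_j^2)}{1-\tau}.$$

All $L^q$ norms below are taken under $\mathsf R$. Integrating out $z_j$ and then applying Hölder's inequality gives
$$\|\rho_{j+1}\|_{L^{q_{j+1}}}=\big\|\rho_j\,e^{(q_{j+1}-1)\|a_j\|^2/2}\big\|_{L^{q_{j+1}}}\le\|\rho_j\|_{L^{q_j}}\Big(\mathbb E_{\mathsf R}\,e^{\mu_j\|\Pi_j\xi_j\|^2/2}\Big)^{\Delta_j},$$
where
$$\mu_j=\frac{(q_{j+1}-1)\tau}{(1-\tau)\Delta_j}=\frac1{(1-\beta_{j+1})(1+4\beta\sigma_j^2)}.$$
Write $s=\beta\sigma_j^2\le1/4$. By (12), $1/\mu_j\ge(1-s)(1+4s)\ge1+2s$. Hence $\mu_j<1$ and
$$(1-\mu_j)^{-1}\le1+\frac1{2s}\le\frac1s\le\frac1{\beta_j}.$$

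By (10), step $j$ multiplies the norm by at most $(\mathcal N\beta_j^{-k/2})^{\Delta_j}$. Moreover,
$$\sum_j\Delta_j\le\beta,\qquad\sum_j\Delta_j\log\frac1{\beta_j}\le\int_0^\beta\log\frac1t\,dt=\beta\log\frac e\beta.$$
Therefore
$$\|\rho_T\|_{L^{q_T}}\le\|\rho_0\|_{L^{q_0}}\big(\mathcal N(e/\beta)^{k/2}\big)^\beta.\tag{13}$$

*Step 4: the final distance.* Apply (6) to $z_T$ with $s=2t_0\sigma_T^2\le\beta/d$. The prefactor satisfies $(1-s)^{-kd/2}\le e^{skd}\le e^{\beta k}$. By (12),
$$\frac s{1-s}\le\beta_T\frac{e^{-2\beta}}{1-\beta}\le\beta_T\Big(1-\frac\beta2\Big),$$
where we used $e^{-2\beta}\le1-\frac32\beta\le(1-\beta)(1-\frac\beta2)$.

The exponent conjugate to $q_T$ is $1/\beta_T$. By Hölder's inequality and (6), the right side of (11) is at most
$$e^{\beta k}\,\mathbb E_{\mathsf R}\big[\rho_T\,e^{\beta_T(1-\beta/2)\|\xi_T\|^2/2}\big]\le e^{\beta k}\,\|\rho_T\|_{L^{q_T}}\,(2/\beta)^{kd\beta_T/2}.$$
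Now use $d\beta_T\le\beta$, inequality (13), and $e\sqrt{2e}<7$. We obtain
$$\mathbb E\big[\rho_0\,\psi(U,\theta(U))\big]\le\|\rho_0\|_{L^{q_0}}\big((7/\beta)^k\mathcal N\big)^\beta.$$
The exponent conjugate to $q_0$ is $1/\beta$. Taking the supremum over $\rho_0$ of unit norm proves (9). ∎

### B.2 Proofs of Theorems 3.1 and 3.2 and Corollary 4.2

For $\beta=1/4$, inequality (5) implies
$$D^2\le9\big(\log(\mathcal N/\delta)+k\log28+4\log(1/\delta')\big).\tag{14}$$

**Proof of Theorem 3.1** Condition on $c_1,\dots,c_N$. Let $Q=\lceil3/\eta\rceil$ and $\tilde\ell=\lfloor Q\ell\rfloor/Q$, so that $\ell-\eta/3\le\tilde\ell\le\ell$. Put $d=Nm$ and
$$F_\theta(u_1,\dots,u_N)=\frac1N\sum_{i=1}^N\tilde\ell\big(\Phi_{c_i}(u_i),y_{c_i};\theta\big).$$

Run Algorithm 1 with anchor $U=(U^{(1)},\dots,U^{(N)})$, accuracy $\eta/3$ and $A=3d+4\log(3/\delta)$. Repeat it $J=\lceil(3/\eta)\log(2/\delta)\rceil$ times, and keep the output $u'$ with the largest $F_\theta(u')$. Return the uniform distribution on the points $(\Phi_{c_i}(u'_i),Y^{(i)})$.

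The values of $F_\theta$ at $M$ points are determined by $NMQ$ comparisons of the form $\ell(z;\theta)\ge t$. Sauer's lemma gives $\mathcal N\le(NMQ+1)^V$.

Each of the following events has probability at least $1-\delta/3$ over the sample.

- We have $\|U\|^2+d\le A$. This follows from (7).
- The conclusion of Theorem 4.1(b) holds with $k=1$, $\beta=1/4$ and $\delta/3$ in place of $\delta$.
- The empirical and true component frequencies are within $\sqrt{(S+\log(3/\delta))/N}$ in total variation. This follows from McDiarmid's inequality, because that distance has mean at most $\frac12\sqrt{S/N}$ and changes by at most $1/N$ when one sample changes.

Assume all three, and fix $\theta$. Take $\delta'=\delta/(2J)$ in (14). With probability at least $1-\delta/2$, every run satisfies $D^2\le CV\log(2Nm/(\eta\delta))$. Matching each returned point to its anchor then gives
$$\mathcal W_2(\mathbb P_{\rm adv},\mathbb P_N)^2\le\lambda^2D^2/N\le\epsilon^2.$$

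A random variable in $[0,1]$ is at least its mean minus $\eta/3$ with probability at least $\eta/3$. By Theorem 4.1(a), with probability at least $1-\delta/2$ the selected run therefore satisfies
$$\mathbb E_{\mathbb P_{\rm adv}}[\ell]\ge F_\theta(u')\ge\int F_\theta\,d\gamma_d-\frac{2\eta}3\ge\frac1N\sum_iR_{c_i}(\theta)-\eta.$$
Since every $R_c(\theta)$ lies in $[0,1]$, the third event gives (3). ∎

**Proof of Theorem 3.2** Condition on the components. Take $k=N$, $d=m$ and $F_{i,\theta}(u)=\ell_{01}(\Phi_{c_i}(u),y_{c_i};\theta)$. Then $\mathcal N\le(NM+1)^V$.

Use accuracy $\alpha/2$ and $A=3m+4\log(2N/\delta)$. Run Algorithm 1 independently $J=\lceil(2/\alpha)\log(2N/\delta)\rceil$ times for each $i$, and keep a misclassified output if there is one.

With probability at least $1-\delta$ over the sample, all anchors satisfy $\|U^{(i)}\|^2+m\le A$, and Theorem 4.1(b) holds with $\beta=1/4$ and $\delta/2$ in place of $\delta$. Assume this and fix $\theta$.

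For $i\in I$, each run yields a misclassified point with probability at least $\alpha/2$, by part (a). Hence all indices in $I$ succeed with probability at least $1-\delta/2$.

There are $J^N$ ways to select one run for each index, and each fixed selection consists of $N$ independent runs. Apply (14) with $\delta'=\delta/(2J^N)$ and take a union bound. With probability at least $1-\delta/2$, every selection satisfies
$$D^2\le C(V+N)\log\frac{2Nm}{\alpha\delta}.$$
Applying the $\lambda$-Lipschitz maps $\Phi_{c_i}$ proves the claim. ∎

**Proof of Corollary 4.2** Take $F=\mathbf 1_E$, so that $k=\mathcal N=1$. Use accuracy $\alpha/2$, the bound $A=3d+4\log(2/\delta)$, and $J=\lceil6/\alpha\rceil$ runs. By (7) and part (a), for all anchors outside a set of measure $\delta/2$, some run lands in $E$ with probability at least $1-e^{-3}>0.95$.

Put $s=\log(2/\delta)$ and $t=\log(20J)\ge1$. Apply part (b) with $\delta/2$ and $\delta'=e^{-t}$, so that all runs satisfy (5) with probability at least $0.95$.

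If $s<16t$, choose $\beta=1/4$, which gives $D^2\le Ct$. Otherwise choose $\beta=\sqrt{t/s}$. Using $e^{6\beta}\le1+14\beta$ and $\log(7/\beta)\le7t/\beta$, we get
$$D^2\le2s(1+14\beta)(1+8\beta)\le2s(1+11\beta)^2.$$
In both cases $D\le\sqrt{2s}+C\sqrt t$, which gives the stated bound. ∎

### B.3 Proof of Theorem 3.3

Let $h$ and $B$ be integers with $1\le h\le\sqrt N$ and $b\le B\le n/b$. We choose them at the end. Split the first $Bb$ coordinates of $\sqrt n\,x$ into blocks $u_1,\dots,u_B\in\mathbb R^b$. Put $\nu=1/(8b)$. For $u\in\mathbb R^b$, define a key and a gate by
$$a(u)=\sum_{l=1}^b2^{l-1}\mathbf 1_{\{u(l)>0\}},\qquad\chi(u)=\min\Big\{1,\big[\min_l|u(l)|/\nu-1\big]_+\Big\}.$$

**A good event** The blocks $u_t^{(i)}$ of the sample are independent standard Gaussians. Except with probability $B\binom N22^{-b}\le\delta/2$, the $N$ keys are distinct within every block.

Also, $\Pr(\chi(u_t^{(i)})<1)\le4b\nu/\sqrt{2\pi}\le0.2$. By Hoeffding's inequality, except with probability $Ne^{-0.18B}\le\delta/2$, every sample has $\chi=1$ in at least half of its blocks. Assume both events. Neither depends on the labels.

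**The network** Let $\Sigma_t$ be the set of keys of positive samples in block $t$. Let $\mathrm{Mem}_t$ be the membership network of Lemma B.2 for $\Sigma_t$. The ReLU expression
$$\tilde a(u)=\sum_l2^{l-1}\big([u(l)/\nu]_+-[u(l)/\nu-1]_+\big)$$
equals $a(u)$ whenever $\chi(u)>0$. Define
$$f_t(u)=\max\big\{-\chi(u),\ \min\{\chi(u),\,2\,\mathrm{Mem}_t(\tilde a(u))-1\}\big\},\qquad f(x)=\frac1B\sum_{t=1}^Bf_t(u_t).$$

If $\chi(u)=0$, then $f_t(u)=0$, whatever $\mathrm{Mem}_t$ returns. Otherwise $f_t(u)=\chi(u)$ when $a(u)\in\Sigma_t$, and $f_t(u)=-\chi(u)$ when $a(u)\notin\Sigma_t$. Since the keys are distinct,
$$Y^{(i)}f(X^{(i)})=\frac1B\sum_t\chi(u_t^{(i)})\ge\frac12.$$

**Lipschitz constant** On each open orthant, $f_t$ equals $\chi$ or $-\chi$, so it is $(1/\nu)$-Lipschitz there. Suppose $u$ and $u'$ do not lie in a common open orthant. The segment between them then meets a coordinate hyperplane, where $\chi=0$. Hence
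$$|f_t(u)-f_t(u')|\le\chi(u)+\chi(u')\le\|u-u'\|/\nu.$$
The blocks are disjoint, so Cauchy–Schwarz gives $\mathrm{Lip}(f)\le8b\sqrt{n/B}$ on all of $\mathbb R^n$.

**Size** The key, gate and clamp of one block use $O(b)$ parameters and layers. By Lemma B.2, there is an absolute constant $C_1\ge1$ such that the architecture has depth at most $C_1hb$ and at most $C_1BNb/h$ parameters. Choose
$$h=\Big\lfloor\frac H{C_1b}\Big\rfloor,\qquad B=\Big\lfloor\frac{PH}{2C_1^2Nb^2}\Big\rfloor.$$
For $C_0\ge4C_1^2$, condition (4) gives
$$1\le h\le\sqrt N,\qquad h\ge\frac H{2C_1b},\qquad b\le B\le\frac nb,\qquad B\ge\frac{PH}{4C_1^2Nb^2}.$$
Thus the depth is at most $H$, there are at most $P$ parameters, and $\mathrm{Lip}(f)\le16C_1b^2\sqrt{Nn/(PH)}$.

Finally, the hinge loss $[1-2yf(x)]_+$ dominates $\ell_{01}$, vanishes on the sample, and is $2L$-Lipschitz. Inequality (1) gives the certificate. ∎

### B.4 Technical Proofs

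The first lemma is the counting argument of Bartlett et al. (2019), written for $K$ classes.

**Lemma B.1.** *For a ReLU architecture with $P$ parameters and depth $H\ge1$, the zero-one loss class has VC dimension at most $CPH\log(PK)$.*

*Proof.* Fix $t$ labeled inputs, and partition the parameter space one layer at a time. Once the activation masks below layer $h$ are fixed on these inputs, the at most $tP$ pre-activations of layer $h$ are polynomials of degree at most $h$ in the parameters. Once all masks are fixed, the losses are determined by the signs of at most $tK$ logit differences, each of degree at most $H+1$.

Pad each list to $tPK$ polynomials. By the sign-pattern bound, each of the $H+1$ stages splits a part into at most $(4etK(H+1))^P$ parts. If the inputs are shattered, then
$$2^t\le(4etK(H+1))^{P(H+1)}.$$
Since $H\le P$, this forces $t\le CPH\log(PK)$. ∎

**Lemma B.2.** *For integers $b\ge1$ and $1\le h\le\sqrt N$, there is a ReLU architecture of depth $O(hb)$ with $O(Nb/h)$ parameters and the following property. For every $\Sigma\subseteq\{0,\dots,2^b-1\}$ with $|\Sigma|\le N$, some choice of weights computes $\mathbf 1_{\{z\in\Sigma\}}$ on all integers $0\le z<2^b$.*

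*Proof.* For empty $\Sigma$, set all weights to zero. Otherwise sort $\Sigma$ and repeat its largest element until the list has length $h^2\lceil N/h^2\rceil$. Cut the list into groups of $h^2$ consecutive entries, and cut each group into $h$ buckets of $h$ entries. We process the groups in parallel.

Within a group, let $s_t$ be the first entry of bucket $t$. Let $\omega_t\in[0,1)$ be the number whose $hb$ binary digits list the entries of that bucket. For integers, $\mathbf 1_{\{z\ge s\}}=[z-s+1]_+-[z-s]_+$. Hence $O(h)$ parameters compute
$$r_0=\omega_1+\sum_{t=2}^h(\omega_t-\omega_{t-1})\mathbf 1_{\{z\ge s_t\}}.$$
This number encodes the last bucket with $s_t\le z$, or the first bucket if there is none. If $z$ occurs in the group, it occurs in that bucket.

Extract the digits by
$$d_l=[2^{hb}(r_{l-1}-\tfrac12)+1]_+-[2^{hb}(r_{l-1}-\tfrac12)]_+,\qquad r_l=[2r_{l-1}-d_l]_+,\qquad1\le l\le hb.$$
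Each $r_l$ is a multiple of $2^{-hb}$ in $[0,1)$, so $d_l$ is exactly the $l$-th digit. Each digit costs $O(1)$ parameters and layers.

Every entry $s$ of the bucket is a linear combination of $b$ digits, and
$$\mathbf 1_{\{z=s\}}=[z-s+1]_+-2[z-s]_++[z-s-1]_+.$$
Sum these indicators over the extracted entries of all groups, and clip the sum at $1$. The result is $\mathbf 1_{\{z\in\Sigma\}}$. There are at most $2N/h^2$ groups, each with $O(hb)$ parameters and depth $O(hb)$. ∎
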